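# A Square-Root Law for Parallel Projection Methods and General Systems of Variational Inequalities with Convex Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many rounds of simultaneous evaluations are needed for a cyclic system of $m$ variational inequalities in an infinite-dimensional Hilbert space. The mappings are $\alpha_i$-inverse-strongly monotone on the whole space, and the steps satisfy $\lambda_i\le(2-\eta)\alpha_i$ with $\eta>0$ fixed. Suppose that the mappings are gradients of convex functions, which may be unrelated to one another. Then the $m$ successive steps of the projection method can be reproduced, up to $\varepsilon$ times the radius of their orbit, in $O(\min\{m,\sqrt{m\ln(1/\varepsilon)}\})$ rounds. Moreover, a solvable system can be solved with relative residual $\varepsilon$ in $O(\sqrt{m/\varepsilon})$ rounds. Without the gradient assumption, the orders are $m$ and $m/\varepsilon$. All four orders are optimal, even among randomized methods with arbitrarily many evaluations per round. As applications, we parallelize an anchored projection scheme, projected stochastic gradient descent on smooth convex losses, and the Langevin algorithm for smooth strongly convex potentials.

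## 1. Introduction

Projection methods are the standard tool for variational inequalities, and each of their steps starts from the result of the preceding one. This paper asks how much of that waiting is necessary. Let $H$ be a real Hilbert space, let $E\subset H$ be nonempty, closed and convex, and let $P_E$ be the metric projection onto $E$. A mapping $A:H\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in H.\tag{1.1}$$

For $0<\lambda\le2\alpha$, the mapping $P_E(I-\lambda A)$ is then nonexpansive, and its fixed points solve the classical variational inequality for $A$ on $E$.

Verma [1] and Ceng et al. [2] studied two coupled inequalities, and Kumam et al. [3] added a third. With $m$ inequalities, the *general system* asks for $x_1,\dots,x_m\in E$ such that, with $x_0=x_m$,

$$\langle\lambda_iA_ix_{i-1}+x_i-x_{i-1},\,x-x_i\rangle\ge0,\quad\forall x\in E,\ i=1,\dots,m.\tag{1.2}$$

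Throughout, $\eta\in(0,1/2]$ is fixed, $A_i:H\to H$ is $\alpha_i$-inverse-strongly monotone, and $0<\lambda_i\le(2-\eta)\alpha_i$. The system is called *potential* if every $A_i$ is the gradient of a convex function. Its solutions correspond to the fixed points of the *sweep*

$$G=G_m\cdots G_1,\qquad G_i=P_E(I-\lambda_iA_i).\tag{1.3}$$

For $m=3$, Kumam et al. [3] proved a strong convergence theorem for the scheme

$$x_{j+1}=a_j\psi(x_j)+b_jx_j+c_jSGx_j,\qquad a_j+b_j+c_j=1,\tag{1.4}$$

where $\psi$ is a contraction, $S$ is nonexpansive, and the weights are nonnegative. Rates came later. Halpern's iteration reaches a residual of order $\varepsilon$ after $O(1/\varepsilon)$ applications of $G$ [4], and this is optimal for general nonexpansive mappings [5, 6]. For (1.2), it amounts to $O(m/\varepsilon)$ successive evaluations. Potential systems are not minimization problems in any direct sense: Baillon et al. [7] showed that even the cycles of three projections have no variational characterization.

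Long products can be shortened in some special cases. Newman and Rivlin [8] approximated $t^m$ on $[-1,1]$ by polynomials of degree $O(\sqrt{m\ln(1/\varepsilon)})$, which handles the powers of one self-adjoint linear contraction. For nonlinear problems there are parallel-in-time methods [9]. Among these, the usual bounds for Picard iteration grow linearly with the sum of the normalized steps, as in the samplers of [10, 11], while Newton-type methods [12] use Jacobians. We know of no earlier bound of order $o(m)$ for $m$ unrelated nonlinear gradient steps of full size, using only their values.

We use the following model. A method knows $m$, $\lambda_i$, $\alpha_i$ and $\varepsilon$. In one *round* it chooses finitely many points, depending measurably on earlier answers and on a random seed, and obtains the values of any of $A_1,\dots,A_m,P_E$ at these points. It must succeed with probability at least $1/2$ on every instance. There are two tasks.

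**(S)** Given $x_0$, find $x$ with $\|x-Gx_0\|\le\varepsilon D$, where $D=\max_i\|G_i\cdots G_1x_0-x_0\|$.

**(R)** Given $w_0$, and assuming that some solution of (1.2) has all its components within distance $D$ of $w_0$, find $w$ with $\|w-Gw\|\le\varepsilon D$.

We prove that, for $\dim H=\infty$ and $0<\varepsilon\le1/4$, the least possible worst-case numbers of rounds are as follows, up to factors depending only on $\eta$.

| | general systems | potential systems |
|---|---|---|
| (S), one sweep | $m$ | $\min\{m,\sqrt{m\ln(1/\varepsilon)}\}$ |
| (R), solving (1.2) | $m/\varepsilon$ | $\sqrt{m/\varepsilon}$ |

The main results are the upper bounds in the last column. The first is a nonlinear and noncommutative form of the Newman–Rivlin theorem. Neither needs strong convexity, second derivatives, or any relation among the $A_i$. Both methods are deterministic and make at most $2m$ evaluations per round. A randomized variant performs a sweep in $O(\sqrt m\ln(m/\varepsilon))$ rounds with $O(m^{5/4}\ln(m/\varepsilon))$ expected evaluations in total.

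The construction draws on several known ideas. As in the theory of evolution equations [13], we view a whole orbit as the solution of one monotone equation. We split this equation in the manner of Peaceman and Rachford [14], and add Nesterov's momentum in the form of Kim and Fessler [15]. Acceleration in the presence of a monotone term that is not a gradient appears in [16, 17]. Further sources are named where they are used.

## 2. Preliminaries

**Lemma 2.1** (see Bauschke and Combettes [18, Theorem 18.15]). *If $f:H\to\mathbb R$ is convex with $h$-Lipschitz gradient, then, for all $x,y\in H$,*

$$\frac1{2h}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac h2\|x-y\|^2.\tag{2.1}$$

*In particular, $\nabla f$ is $(1/h)$-inverse-strongly monotone.*

**Lemma 2.2.** *Let $\varphi$ be convex with $1$-Lipschitz gradient, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $u\in H$, put $t=\nabla\varphi(u)$, $v=u-t$ and $B=\varphi(u)-\|t\|^2/2$. Define $t',v',B'$ from $u'$ in the same way. Then*

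$$B-B'\le\langle t,v-v'\rangle,\qquad0\le B\le\langle t,v\rangle.\tag{2.2}$$

*Proof.* The first inequality is a rearrangement of $\varphi(u')\ge\varphi(u)+\langle t,u'-u\rangle+\|t-t'\|^2/2$. The others follow by taking one of the two points to be $0$. □

**Lemma 2.3** (see Lieder [4]). *Let $G$ be nonexpansive with a fixed point $x^*$, and let $w_{j+1}=\frac1{j+2}w_0+\frac{j+1}{j+2}Gw_j$. Then $\|w_j-Gw_j\|\le2\|w_0-x^*\|/(j+1)$.*

A *gradient step of size $h$* is a mapping $I-\nabla f$ with $f$ as in Lemma 2.1. From now on, $T_i=I-\nabla f_i$, $i=1,\dots,n$, are gradient steps of sizes $h_i$, where

$$0<h_i\le2-\eta,\qquad\Lambda=h_1+\dots+h_n.\tag{2.3}$$

The *orbit* of $x_0$ consists of the points $x_i=T_i\cdots T_1x_0$. A tuple $y=(y_0,\dots,y_{n-1})$ is a *$D$-guess for $x_0$* if $\|y_i-x_i\|\le D$ for $0\le i<n$. Since each $T_i$ is nonexpansive,

$$\text{a $D$-guess for $x$ is a $(D+\|x-x'\|)$-guess for $x'$.}\tag{2.4}$$

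*Remark 2.4.* The projection $P_E=I-\nabla\frac12\operatorname{dist}(\cdot,E)^2$ is a gradient step of size $1$. Hence the sweep of a potential system is a product of $n=2m$ gradient steps with $\Lambda\le3m$. If $\|w-G_i\cdots G_1x\|\le D$ for $0\le i<m$, then

$$(w,\ w-\lambda_1A_1w,\ w,\ w-\lambda_2A_2w,\ \dots,\ w,\ w-\lambda_mA_mw)$$

is a $D$-guess for $x$. It is obtained in one round.

## 3. Main Results

In this section, we first introduce an iteration that updates all points of an orbit at once. We then use it to compute orbits and fixed points, and show that the resulting numbers of rounds are optimal.

Let $\theta_1=1$ and $\theta_k\le\theta_{k+1}\le\theta_k+\eta$. Given a guess $y$, set $p_i^0=v_i^0=y_{i-1}$ and $q_i^0=0$. In round $k\ge1$, compute simultaneously for $i=1,\dots,n$

$$\begin{aligned}
u_i^k&=(1-\theta_k^{-1})v_i^{k-1}+\theta_k^{-1}p_i^{k-1}+q_i^{k-1},\\
t_i^k&=h_i^{-1}\nabla f_i(u_i^k),\qquad v_i^k=u_i^k-t_i^k,\\
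c_i^k&=p_i^{k-1}+\theta_kq_i^{k-1}-2\theta_kt_i^k.
\end{aligned}\tag{3.1}$$

Then, starting from a vector $z_0^k$ to be specified, put

$$q_i^k=\frac{z_{i-1}^k-c_i^k}{1+\theta_k},\qquad p_i^k=z_{i-1}^k-q_i^k,\qquad z_i^k=z_{i-1}^k-h_iq_i^k.\tag{3.2}$$

No mapping is evaluated in (3.2). The point $z_i^k$ is a convex combination of $z_{i-1}^k$ and $c_i^k$ with known coefficients. A parallel prefix computation [19] therefore carries out (3.2) with $O(n)$ vector operations in depth $O(\log n)$.

**Lemma 3.1.** *Let $x_0,\dots,x_n$ be an orbit, let $y$ be a $D$-guess for $x_0$, and let $\delta\ge0$. Put*

$$\omega_i=\prod_{l=i+1}^n(1+\delta h_l),\qquad\beta_k=\|z_n^k-x_n\|^2-\omega_0\|z_0^k-x_0\|^2.$$

*For every choice of the vectors $z_0^k$, there are numbers $W_k\ge0$ such that $W_0\le D^2\sum_{i=1}^n\omega_ih_i$ and*

(i) $W_k+(\theta_k+\theta_{k+1})\beta_k\le W_{k-1}$ *for all $k\ge1$;*

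(ii) $W_k+2\theta\beta_k\le\bigl(1-\frac{2\eta}{5\theta}\bigr)W_{k-1}$ *if $\theta_k=\theta_{k+1}=\theta$ and $\delta=\eta/\theta^2$.*

*Proof.* Put $t_i^*=h_i^{-1}\nabla f_i(x_{i-1})$ and $v_i^*=x_{i-1}-t_i^*$. The values

$$u_i=x_{i-1},\quad t_i=q_i=t_i^*,\quad v_i=p_i=v_i^*,\quad c_i=v_i^*-\theta_kt_i^*,\quad z_i=x_i$$

satisfy (3.1) and (3.2). In this proof, every variable denotes its difference from the corresponding value above. The linear relations are unchanged, and $t_i^k=\nabla\varphi_i(u_i^k)$, where

$$\varphi_i(u)=h_i^{-1}\bigl[f_i(x_{i-1}+u)-f_i(x_{i-1})-\langle\nabla f_i(x_{i-1}),u\rangle\bigr].$$

Give $H^n$ the inner product $\sum_i\omega_ih_i\langle\cdot,\cdot\rangle$. Set $B^0=0$ and, for $k\ge1$,

$$B^k=\sum_i\omega_ih_i\Bigl(\varphi_i(u_i^k)-\frac12\|t_i^k\|^2\Bigr)\ge0.$$

Define

$$\begin{aligned}
V_k&=\|p^k-\theta_kq^k\|^2+4\theta_k^2B^k,\\
W_k&=\|p^k+\theta_{k+1}q^k\|^2+4\theta_{k+1}(\theta_{k+1}-1)B^k.
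\end{aligned}$$

Since $\theta_1=1$ and $p_i^0+q_i^0=y_{i-1}-x_{i-1}$, the bound on $W_0$ holds.

First, we compare $V_k$ with $W_{k-1}$. For $r=\theta_kv^k-(\theta_k-1)v^{k-1}$, equations (3.1) and (3.2) give

$$r+\theta_kt^k=p^{k-1}+\theta_kq^{k-1},\qquad r-\theta_kt^k=c^k=p^k-\theta_kq^k.$$

By Lemma 2.2,

$$\langle t^k,r\rangle=\langle t^k,v^k\rangle+(\theta_k-1)\langle t^k,v^k-v^{k-1}\rangle\ge\theta_kB^k-(\theta_k-1)B^{k-1},$$

where the terms with index $k-1$ vanish if $k=1$. Since $\|r+\theta_kt^k\|^2-\|r-\theta_kt^k\|^2=4\theta_k\langle t^k,r\rangle$, we obtain

$$V_k\le W_{k-1}.\tag{3.3}$$

Next, we compare $W_k$ with $V_k$, omitting the superscript $k$. From $z_{i-1}=p_i+q_i$ and $z_i=z_{i-1}-h_iq_i$, we have

$$\|z_{i-1}\|^2-\|z_i\|^2=2h_i\langle p_i,q_i\rangle+h_i(2-h_i)\|q_i\|^2.$$

Multiply by $\omega_i$ and sum over $i$. Because $\omega_i=\omega_{i-1}-\delta h_i\omega_i$, the left side becomes $-\beta_k-\delta\|p+q\|^2$. Hence

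$$-2\langle p,q\rangle\ge\beta_k+\delta\|p+q\|^2+\eta\|q\|^2.\tag{3.4}$$

On the other hand,

$$\begin{aligned}
V_k-W_k={}&(\theta_k+\theta_{k+1})\bigl[-2\langle p,q\rangle-(\theta_{k+1}-\theta_k)\|q\|^2\bigr]\\
&+4\bigl[\theta_{k+1}-(\theta_{k+1}^2-\theta_k^2)\bigr]B^k.
\end{aligned}\tag{3.5}$$

We have $\theta_{k+1}-\theta_k\le\eta$ and $\theta_{k+1}^2-\theta_k^2\le2\eta\theta_{k+1}\le\theta_{k+1}$. Thus (3.3)–(3.5) prove (i).

In case (ii), write $p-\theta q=(p+q)-(1+\theta)q$. The Cauchy–Schwarz inequality gives

$$\|p-\theta q\|^2\le\Bigl(\frac1\delta+\frac{(1+\theta)^2}\eta\Bigr)\bigl(\delta\|p+q\|^2+\eta\|q\|^2\bigr)\le\frac{5\theta^2}\eta\bigl(\delta\|p+q\|^2+\eta\|q\|^2\bigr).$$

By (3.4) and (3.5),

$$V_k-W_k\ge2\theta\beta_k+\frac{2\eta}{5\theta}\|p-\theta q\|^2+4\theta B^k\ge2\theta\beta_k+\frac{2\eta}{5\theta}V_k.$$

Together with (3.3), this proves (ii). □

The central theorem follows.

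**Theorem 3.2.** *Let $T_1,\dots,T_n$ be gradient steps satisfying (2.3), and let $y$ be a $D$-guess for $x_0$. For $0<\varepsilon\le1/2$, put $\ell=\ln(1/\varepsilon)$ and*

$$N=\Bigl\lceil\max\Bigl\{\sqrt{\frac{50\Lambda\ell}\eta},\frac{10\ell}\eta\Bigr\}\Bigr\rceil,\quad\theta=\max\Bigl\{1,\frac{5\Lambda}N\Bigr\},\quad\theta_k=\min\{\theta,1+(k-1)\eta\}.$$

*Run (3.1)–(3.2) for $3N$ rounds with $z_0^k=x_0$. Then the averages $\bar z_j=\frac1N\sum_{k=2N+1}^{3N}z_j^k$ satisfy*

$$\|\bar z_j-T_j\cdots T_1x_0\|\le\varepsilon D,\qquad j=1,\dots,n.\tag{3.6}$$

*Proof.* The variables with index at most $j$ do not depend on those with larger index, and below we use only $\sum_ih_i\le\Lambda$. It is therefore enough to treat $j=n$.

The choice of $N$ gives $\eta N/\theta\ge10\ell\ge1$. In particular, $\theta_k=\theta$ for $k>N$. Take $\delta=\eta/\theta^2$ in Lemma 3.1. Then $\beta_k=\|z_n^k-x_n\|^2$ and $\delta\Lambda\le\eta N/(5\theta)$, so

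$$W_0\le D^2\,\frac{\omega_0-1}\delta\le\frac{\theta^2}\eta\,e^{\eta N/(5\theta)}D^2.$$

Apply (i) for $k\le N$, (ii) for $N<k\le2N$, and (i) for $2N<k\le3N$. By convexity,

$$2\theta N\|\bar z_n-x_n\|^2\le2\theta\sum_{k=2N+1}^{3N}\beta_k\le W_{2N}\le e^{-2\eta N/(5\theta)}W_0.$$

Consequently,

$$\|\bar z_n-x_n\|^2\le\frac\theta{2\eta N}\,e^{-\eta N/(5\theta)}D^2\le\varepsilon^2D^2.\qquad\square$$

To find fixed points, we close the recurrence (3.2) into a cycle. We combine this with the accumulative regularization used for gradient minimization by Lan et al. [20].

**Theorem 3.3.** *Let $T=T_n\cdots T_1$, where the $T_i$ are gradient steps satisfying (2.3). Let $y$ be a $D$-guess for some fixed point of $T$, and let $0<\varepsilon\le1/2$. Then a point $w$ with $\|w-Tw\|\le\varepsilon D$ can be computed in*

$$O\Bigl(\sqrt{\frac\Lambda{\eta\varepsilon}}+\frac1\eta\ln\frac1\varepsilon\Bigr)\tag{3.7}$$

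*rounds of $n$ evaluations each. The constant is absolute, and $D$ need not be known.*

*Proof.* First, let $\sigma>0$ and $a\in H$. By the contraction principle, the equation

$$\xi-T\xi+\sigma(\xi-a)=0\tag{3.8}$$

has a unique solution. Suppose that a $D'$-guess for $\xi$ is available. Run (3.1)–(3.2) with $\theta_k=1+(k-1)\eta$, and determine $z_0^k$ from

$$(1+\sigma)z_0^k=z_n^k+\sigma a.$$

This is possible because, by (3.2), $z_n^k$ is a known vector plus $\rho z_0^k$, with a known $\rho\in(0,1)$.

Apply Lemma 3.1 to the orbit of $\xi$, with $\delta=0$. Since $z_n^k-T\xi=(1+\sigma)(z_0^k-\xi)$, we have $\beta_k\ge2\sigma\|z_0^k-\xi\|^2$. Also, $\sum_{k=1}^N(\theta_k+\theta_{k+1})\ge\eta N^2$. By (i), the average $\bar z$ of $z_0^1,\dots,z_0^N$ with weights proportional to $\theta_k+\theta_{k+1}$ satisfies

$$\|\bar z-\xi\|^2\le\frac{\Lambda D'^2}{2\sigma\eta N^2}.\tag{3.9}$$

Now put $J=\lceil\log_2(8/\varepsilon)\rceil$, $\tau_s=2^{s-J}$ and $D_s=4^{-s}D$. Let $w_0=y_0$, let $\xi_0$ be the fixed point in the statement, and define the monotone mappings

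$$g_0=I-T,\qquad g_s(x)=g_{s-1}(x)+\tau_s(x-w_{s-1}),\quad s=1,\dots,J.$$

For $s\ge1$, the equation $g_s(\xi_s)=0$ has the form (3.8), with known $a$ and $\sigma\ge\tau_s$. We construct inductively a point $w_s$ with $\|w_s-\xi_s\|\le D_s$, together with a $2D_s$-guess for $w_s$. For $s=0$, both are available by (2.4).

Let $s\ge1$. Monotonicity of $g_{s-1}$ gives $\langle w_{s-1}-\xi_s,\xi_s-\xi_{s-1}\rangle\ge0$, and so

$$\|w_{s-1}-\xi_s\|^2+\|\xi_s-\xi_{s-1}\|^2\le D_{s-1}^2.\tag{3.10}$$

By (2.4), the current guess is a $12D_s$-guess for $\xi_s$. By (3.9), $\lceil\sqrt{72\Lambda/(\eta\tau_s)}\rceil$ rounds produce $w_s$ with $\|w_s-\xi_s\|\le D_s$. The same guess is then a $13D_s$-guess for $w_s$. Theorem 3.2, with accuracy $1/8$, turns it into a $2D_s$-guess in $O(\sqrt{\Lambda/\eta}+1/\eta)$ rounds. This completes the induction, and summing over $s$ gives (3.7).

Finally, (3.10) gives $\|\xi_J-w_{s-1}\|\le\sum_{l\ge s}D_{l-1}=\frac43D_{s-1}$. Since $g_0$ is $2$-Lipschitz,

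$$\|g_0(w_J)\|\le2D_J+\sum_{s=1}^J\tau_s\|\xi_J-w_{s-1}\|\le\Bigl(2+\frac{16}3\Bigr)2^{-J}D\le\varepsilon D.\qquad\square$$

For the lower bounds, we use the classical device of a chain whose links can be discovered only one at a time, with dead zones as in Woodworth and Srebro [21]. Let $\Pi_j$ be the projection of $\mathbb R^N$ that keeps the first $j$ coordinates.

**Lemma 3.4.** *Let $\dim H=\infty$ and $\gamma>0$. Let $M:\mathbb R^N\to\mathbb R^N$ be continuous and satisfy, for $j=1,\dots,N$,*

$$M(\xi)=\Pi_jM(\Pi_j\xi)\quad\text{whenever }|\xi_l|\le\gamma\text{ for all }l\ge j.\tag{3.11}$$

*For every method with $k<N$ rounds, there is a linear isometry $U:\mathbb R^N\to H$ with the following property. When the method evaluates $UMU^*$, then with probability at least $3/4$ its output $x$ satisfies $|(U^*x)_l|\le\gamma$ for all $l>k$.*

*Proof.* Regard the output as the only query of round $k+1$, and let later rounds be empty. We choose the columns $e_1,\dots,e_N$ of $U$ successively. Consider the simulated run in which a query $x$ of round $j$ is answered by $U\Pi_jM(\Pi_jU^*x)$. Its queries in rounds $1,\dots,j$ depend only on the seed and on $e_1,\dots,e_{j-1}$, and there are finitely many of them.

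An orthonormal sequence orthogonal to $e_1,\dots,e_{j-1}$ converges weakly to zero. By dominated convergence, it has a member $e_j$ such that $|\langle x,e_j\rangle|\le\gamma$ for all these queries, except on an event of probability at most $1/(4N)$.

Outside the $N$ exceptional events, every query of round $j$ satisfies $|\langle x,e_l\rangle|\le\gamma$ for all $l\ge j$. By (3.11), the simulated run is then the true run. □

**Theorem 3.5.** *Let $\dim H=\infty$, $m\ge1$ and $0<\varepsilon\le1/4$, and consider the systems (1.2) with $\lambda_i\le(2-\eta)\alpha_i$. Up to factors depending only on $\eta$, the least worst-case number of rounds is*

(i) *$m$ for (S) and $m/\varepsilon$ for (R), over all systems;*

(ii) *$\min\{m,\sqrt{m\ln(1/\varepsilon)}\}$ for (S) and $\sqrt{m/\varepsilon}$ for (R), over potential systems.*

*The upper bounds are attained by deterministic methods in every Hilbert space. The lower bounds hold for randomized methods, already when $E=H$, $A_1=\dots=A_m$ and $\lambda_i=\alpha_i=1$.*

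*Proof.* A sweep can be computed exactly in $2m$ rounds. With Lemma 2.3, this gives the upper bounds in (i). With Remark 2.4 and Theorems 3.2 and 3.3, it gives those in (ii).

Now suppose that a method succeeds in $k$ rounds. The mappings $Ax=x-e$, with $e$ an unknown unit vector, show that $k\ge1$. Let $s(t)=\operatorname{sign}(t)\max\{|t|-2\gamma,0\}$. On $\mathbb R^N$, define

$$R(\xi)=\bigl(2-s(\xi_N),s(\xi_1),\dots,s(\xi_{N-1})\bigr),\qquad F(\xi)=\frac14\sum_{l=1}^N\int_0^{\xi_l-\xi_{l-1}}s(t)\,dt,$$

where $\xi_0=1$. The mapping $R$ is nonexpansive, and $F$ is convex with $1$-Lipschitz gradient. Both $R$ and $\nabla F$ satisfy (3.11). With $U$ from Lemma 3.4, we take

$$\begin{aligned}
A&=\tfrac12(I-URU^*),&T&=\tfrac12(I+R)&&\text{for (i)},\\
A&=\nabla(F\circ U^*),&T&=I-\nabla F&&\text{for (ii)}.
\end{aligned}$$

In both cases, $A$ is $1$-inverse-strongly monotone, $U^*G=T^mU^*$, and $(I-A)^i0=UT^i0$. The starting point is $0$.

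The vector $\mathbf1=(1,\dots,1)$ is a fixed point of $T$ in case (ii). In case (i), if $\gamma N\le1$, the vector with coordinates $1+\gamma(N+2-2l)$ is a fixed point. Thus the systems are solvable, and in (R) we may take $D=\sqrt N+O(\gamma)$.

Since $|s(t)-t|\le2\gamma$, the mappings $T^i$, $i\le m$, differ uniformly by $O(\gamma)$ from their versions with $\gamma=0$. The constants depend only on $m$ and $N$. The event of success and the event in Lemma 3.4 intersect. Letting $\gamma\to0$, we conclude that, for the mapping $T$ with $\gamma=0$,

$$\|(I-\Pi_k)T^m0\|\le\varepsilon\max_{i\le m}\|T^i0\|\quad\text{in (S)},\tag{3.12}$$

$$\inf_{\xi=\Pi_k\xi}\|\xi-T^m\xi\|\le\varepsilon\sqrt N\quad\text{in (R)}.\tag{3.13}$$

These hold for every $N>k$. We treat the four cases in turn.

*General systems, (S).* Suppose that $k\le m/4$, and take $N=m+1$. For $i\le m$, we have $(T^i0)_l=2\mathbb P(Z_i\ge l)$, where $Z_i$ is binomial with parameters $i$ and $1/2$. Hence $\|T^i0\|^2\le4\mathbb EZ_i\le2m$. The first $\lceil m/2\rceil$ coordinates of $T^m0$ are at least $1$. So (3.12) gives $m/4\le2m\varepsilon^2\le m/8$, a contradiction.

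*General systems, (R).* Take $N=k+m$. The linear part of $T$ is

$$L\zeta=\tfrac12\bigl(\zeta+(-\zeta_N,\zeta_1,\dots,\zeta_{N-1})\bigr),$$

and the coordinates of $\zeta-L\zeta$ add up to $\zeta_N$. Let $\xi=\Pi_k\xi$ and $\zeta=\xi-\mathbf1$. For $0\le i<m$, the number $(L^i\zeta)_N$ is an average of $\zeta_{N-i},\dots,\zeta_N$, so it equals $-1$. Therefore the coordinates of $\xi-T^m\xi=\sum_{i<m}(I-L)L^i\zeta$ add up to $-m$. By (3.13), $m/\sqrt N\le\varepsilon\sqrt N$, that is, $k\ge m(1/\varepsilon-1)$.

*Potential systems, (R).* Take $N=2k+1$. With $\zeta_0=0$, we have $\|\zeta\|^2\le N^2\sum_l(\zeta_l-\zeta_{l-1})^2$. Hence the Hessian of $F$ has its spectrum in $[1/(4N^2),1]$. For $\xi=\Pi_k\xi$, it follows that

$$\|\xi-T^m\xi\|\ge\bigl(1-e^{-m/(4N^2)}\bigr)\|\xi-\mathbf1\|\ge\bigl(1-e^{-m/(4N^2)}\bigr)\sqrt{N/2}.$$

By (3.13), $m/(4N^2)\le-\ln(1-\sqrt2\,\varepsilon)\le2\varepsilon$. Thus $3k\ge N\ge\sqrt{m/(8\varepsilon)}$.

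*Potential systems, (S).* We may assume that $m\ge256$ and $k\le m/4$. Take $N=m+1$. Let $Y_i$ be the random walk from $0$ whose steps are $-1,0,1$ with probabilities $1/4,1/2,1/4$. For $i\le m$, induction gives $(T^i0)_l=\mathbb P(\max_{j\le i}Y_j\ge l)$. By reflection, this lies between $\mathbb P(Y_i\ge l)$ and $2\mathbb P(Y_i\ge l)$. Put $\rho_j=\|(I-\Pi_j)T^m0\|$. Then (3.12) reads $\rho_k\le\varepsilon\rho_0$, and

$$\rho_0^2\le\mathbb E|Y_m|\le\sqrt m.$$

For $0\le l\le m/2$,

$$\mathbb P(Y_m=l)=4^{-m}\binom{2m}{m+l}\ge\frac{(1-l/m)^l}{2\sqrt m}\ge\frac{e^{-2l^2/m}}{2\sqrt m}.$$

Let $r=\lceil\sqrt m\rceil$ and $0\le j\le m/4$, so that $j+2r\le m/2$. Sum the last estimate over $j+r<l\le j+2r$. This shows that the coordinates $j+1,\dots,j+r$ of $T^m0$ are at least $\frac12e^{-2(j+2r)^2/m}$. Hence, with an absolute constant $c_0>0$,

$$\rho_j^2\ge c_0\sqrt m\,e^{-8j^2/m}.$$

Taking $j=k$ gives $8k^2/m\ge2\ln(1/\varepsilon)-\ln(1/c_0)$. Since all coordinates of $T^m0$ lie in $[0,1]$, taking $j=0$ gives $k\ge\rho_0^2-\rho_k^2\ge\frac{15}{16}c_0\sqrt m$. These two inequalities imply $k\ge c\sqrt{m\ln(1/\varepsilon)}$ for an absolute constant $c>0$. □

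Theorem 3.2 uses about $n^{3/2}$ evaluations in total. Sampling reduces this number. The next scheme uses the snapshot momentum of Allen-Zhu [22] in the form of Kovalev et al. [23]. The additional fact available here is that the sampling error at index $i$ is independent of the new orbit point with that index.

**Theorem 3.6.** *Under the assumptions of Theorem 3.2, a randomized method computes $\tilde x_1,\dots,\tilde x_n$ with*

$$\mathbb E\max_i\|\tilde x_i-x_i\|^2\le\varepsilon^2D^2$$

*in $O(\sqrt n\ln(n/\varepsilon))$ rounds and with $O(n^{5/4}\ln(n/\varepsilon))$ expected evaluations. The constants depend only on $\eta$.*

*Proof.* Put

$$h=2-\eta,\quad c=\frac\eta4,\quad\theta=\frac{5\sqrt n}c,\quad\tau=\frac1{4\theta},\quad\pi=n^{-1/4},\quad\nu=\frac{2\tau}\pi,$$

so that $\tau+\nu\le1$. Start from $a_i=w_i=z_i=y_{i-1}$, $i=1,\dots,n$. In each round, draw independent Bernoulli variables $\chi_i,\chi_i'$ with mean $\pi$, and set

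$$\begin{aligned}
u&=\tau z+\nu w+(1-\tau-\nu)a,\\
g_i&=\nabla f_i(w_i)+\pi^{-1}\chi_i\bigl(\nabla f_i(u_i)-\nabla f_i(w_i)\bigr),\\
z_1^+&=x_0,\qquad z_{i+1}^+=z_i^+-g_i-\theta^{-1}(z_i^+-z_i),\\
a^+&=u+\tau(z^+-z),\qquad w_i^+=\chi_i'a_i+(1-\chi_i')w_i.
\end{aligned}\tag{3.14}$$

The values $\nabla f_i(w_i)$ are stored. After $n$ initial evaluations, a round therefore needs at most $2n^{3/4}$ evaluations on average.

Subtract $x_{i-1}$ from the points with index $i$, and $\nabla f_i(x_{i-1})$ from $g_i$. Give $H^n$ the inner product with weights $\omega_i=(1+1/n)^{n-i}\in[1,3]$. With $\varphi_i$ as in Lemma 3.1, the function $\Phi(u)=\sum_i\omega_ih_i\varphi_i(u_i)$ is convex, has $h$-Lipschitz gradient, and attains its minimum $0$ at $0$. Write

$$d=\nabla\Phi(u),\qquad\Delta=z^+-z,\qquad Q=\|d-\nabla\Phi(w)\|^2.$$

Use the upper bound in (2.1) for $a^+$ and $u$. Then use the lower bound to compare $u$ with $0$, $w$ and $a$, with weights $\tau$, $\nu$ and $1-\tau-\nu$. This gives

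$$\Phi(a^+)\le(1-\tau-\nu)\Phi(a)+\nu\Phi(w)-\frac{\nu Q}4+\tau\Bigl(\langle d,z^+\rangle-\frac{\|d\|^2}{2h}\Bigr)+\tau^2\|\Delta\|^2.\tag{3.15}$$

Summation by parts, as in (3.4), gives

$$2\langle g+\Delta/\theta,z^+\rangle\le\|g+\Delta/\theta\|^2-\|z^+\|^2/n.$$

Condition on the earlier rounds. The vector $g_i-d_i$ has mean zero and is independent of $z_i^+$, which depends only on $\chi_1,\dots,\chi_{i-1}$. Moreover, $\mathbb E\|g-d\|^2\le Q/\pi$. Therefore

$$\mathbb E\langle d,z^+\rangle\le\frac12\mathbb E\Bigl\|d+\frac\Delta\theta\Bigr\|^2+\frac Q{2\pi}+\frac1{2\theta}\mathbb E\Bigl[\|z\|^2-\Bigl(1+\frac\theta n\Bigr)\|z^+\|^2-\|\Delta\|^2\Bigr].\tag{3.16}$$

By (2.1) and $\|d-\nabla\Phi(a^+)\|\le h\tau\|\Delta\|$, we have

$$(1-c)\|d\|^2\le2h\Phi(a^+)+h^2\tau^2\|\Delta\|^2/c.$$

Since $h(1+c)-1\le(1-c)^2$, it follows that

$$\begin{aligned}
\frac12\Bigl\|d+\frac\Delta\theta\Bigr\|^2-\frac{\|d\|^2}{2h}&\le\frac{(1-c)^2}{2h}\|d\|^2+\frac{\|\Delta\|^2}{c\theta^2}\\
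&\le(1-c)\Phi(a^+)+\frac{17}{16c\theta^2}\|\Delta\|^2.
\end{aligned}\tag{3.17}$$

Combine (3.15)–(3.17). The terms containing $Q$ cancel. The coefficient of $\mathbb E\|\Delta\|^2$ is $\frac\tau\theta\bigl(\frac14+\frac{17}{16c\theta}-\frac12\bigr)$, which is negative because $c\theta\ge5$. Also, $\mathbb E\Phi(w^+)=\pi\Phi(a)+(1-\pi)\Phi(w)$. Hence, with $K=(\nu+c\tau/2)/\pi\le3\tau\sqrt n$, the quantity

$$\Psi=(1-\tau+c\tau)\Phi(a)+K\Phi(w)+\frac\tau{2\theta}\Bigl(1+\frac\theta n\Bigr)\|z\|^2$$

satisfies

$$\mathbb E\Psi^+\le\Psi-\frac{c\tau}2\bigl(\Phi(a)+\Phi(w)\bigr)-\frac\tau{2n}\|z\|^2\le\Bigl(1-\frac{c^2}{40\sqrt n}\Bigr)\Psi.$$

Initially, $\Psi\le9nD^2$. At all times, $\Psi\ge\frac{c^2}{200n}\max_i\|z_i\|^2$. Thus $O(\sqrt n\ln(n/\varepsilon))$ rounds give the required approximations of $x_0,\dots,x_{n-1}$. One evaluation of the nonexpansive mapping $T_n$ gives that of $x_n$. □

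*Remark 3.7.* We do not claim that the exponent $5/4$ is optimal. It remains open whether, up to logarithmic factors, $\sqrt n$ rounds and $n$ evaluations can be achieved together.

## 4. Some Applications

We return first to the scheme (1.4). In this section, $0<\varepsilon\le1/2$, and implied constants depend at most on $\eta$.

**Theorem 4.1.** *Let (1.2) be potential, with $m=3$. In (1.4), let $\psi\equiv u$ be constant, let $S$ be the metric projection onto a nonempty closed convex set, and let the weights be prescribed, with $c_j>0$. Then $x_1,\dots,x_n$ can all be computed, with error at most $\varepsilon\max_{j\le n}\|x_j-x_1\|$, in $O(\sqrt{n\ln(1/\varepsilon)})$ rounds of evaluations of the $A_i$, $P_E$ and $S$.*

*Proof.* We write iteration $j$ as a product of nine gradient steps in $H\times H$. Put $s=\sqrt{c_j/(b_j+c_j)}$ and $L(X_1,X_2)=X_1+s^{-1}\sqrt{1-s^2}\,X_2$. If $I-\nabla f$ is a gradient step of size $h$, then so is $I-\nabla(s^2f\circ L)$. The latter changes $LX$ by $-\nabla f(LX)$ and changes $X_1$ by $-s^2\nabla f(LX)$.

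Lift the seven factors of $SG$ in this way and apply them to $(x,0)$. The first component becomes $(1-s^2)x+s^2SGx$. Now project onto $H\times\{0\}$ and apply $X\mapsto a_j(u,0)+(1-a_j)X$. Both are gradient steps of size $1$, and the result is $(a_ju+b_jx+c_jSGx,0)$.

Applying the partial products of every iteration to $(x_1,0)$ takes a bounded number of rounds. It yields a $D$-guess with $D=\max_{j\le n}\|x_j-x_1\|$. If $\ln(1/\varepsilon)\le n$, Theorem 3.2 gives the claim. Otherwise, run (1.4) sequentially. □

The next corollary covers projected stochastic gradient descent on smooth convex losses, provided that the samples, steps and noise are drawn in advance. It reproduces the iterates of the sequential run themselves.

**Corollary 4.2.** *Let $F_i:H\to\mathbb R$ be convex with $L_i$-Lipschitz gradient, let $0<\lambda_iL_i\le2-\eta$, and let $\xi_i\in H$ be given. Put*

$$x_i=P_E\bigl(x_{i-1}-\lambda_i\nabla F_i(x_{i-1})+\xi_i\bigr),\qquad D=\max_{i\le n}\|x_i-x_0\|.\tag{4.1}$$

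*For $1\le p\le n$, the points $x_1,\dots,x_n$ can be computed with error at most $\varepsilon D$ in $O\bigl(n\sqrt{\ln(n/\varepsilon)/p}\bigr)$ rounds, each with at most $p$ gradients and $p$ projections.*

*Proof.* Absorb $\xi_i$ into $F_i$ as a linear term, and divide the steps into blocks of length at most $p$. Treat the blocks successively, using Remark 2.4 and Theorem 3.2 with accuracy $\varepsilon/(4n)$, or sequential evaluation if that is faster. Each block takes $O(\sqrt{p\ln(n/\varepsilon)})$ rounds.

If a block starts with an error at most $D$, the exact orbit of its computed starting point stays within $4D$ of that point. By nonexpansiveness, the block increases the error by at most $\varepsilon D/n$. The claim follows by induction. □

We next consider sampling. The parallel bounds of [10, 11] grow linearly with the condition number $\kappa$; the second of these holds beyond the convex case. For strongly convex potentials, Theorem 3.2 gives $\sqrt\kappa$. Below, $\mathcal W_2$ is the quadratic Wasserstein distance.

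**Corollary 4.3.** *Let $F\in C^2(\mathbb R^d)$ be $\mu$-strongly convex with $L$-Lipschitz gradient and known minimizer $x_0$. Put $\kappa=L/\mu$, and let $\mathsf P$ have density proportional to $e^{-F}$. Then $O(\sqrt\kappa\ln(\kappa/\varepsilon))$ rounds, each with $O(\kappa^2\varepsilon^{-2}\ln(1/\varepsilon))$ gradient evaluations, produce a random point whose law is within $\varepsilon\sqrt{d/\mu}$ of $\mathsf P$ in $\mathcal W_2$.*

*Proof.* Let $x_i=x_{i-1}-\lambda\nabla F(x_{i-1})+\sqrt{2\lambda}\,\xi_i$, with independent standard Gaussian vectors $\xi_i$. Dalalyan and Karagulyan [24, Theorem 1] proved that, for $\lambda\le2/(\mu+L)$,

$$\mathcal W_2(\operatorname{law}x_n,\mathsf P)\le(1-\mu\lambda)^n\,\mathcal W_2(\delta_{x_0},\mathsf P)+1.65\,\kappa\sqrt{\lambda d}.$$

Integration by parts gives $\mathcal W_2(\delta_{x_0},\mathsf P)^2\le d/\mu$. Take $\lambda=\varepsilon^2/(25\kappa^2\mu)$ and $n=\lceil\ln(3/\varepsilon)/(\mu\lambda)\rceil$. The right side is then at most $\frac23\varepsilon\sqrt{d/\mu}$.

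Once the noise is drawn, the iteration is a product of gradient steps with $\Lambda=n\lambda L\le\kappa\ln(3/\varepsilon)+1$. The constant tuple $(x_0,\dots,x_0)$ is a $D$-guess with $D=\sqrt{2\lambda}\sum_i\|\xi_i\|$, and $\mathbb ED^2\le n^2d/\mu$. Apply Theorem 3.2 with $\eta=1/2$ and accuracy $\varepsilon/(3n)$. □

Finally, linear steps give an approximation theorem for operators that need not commute.

**Corollary 4.4.** *There is a real polynomial $\mathcal P$ in $n$ noncommuting variables, of degree $O(\sqrt{n\ln(1/\varepsilon)})$, such that*

$$\|\mathcal P(T_1,\dots,T_n)-T_n\cdots T_1\|\le\varepsilon$$

*for all self-adjoint operators $0\le T_i\le I$ on any Hilbert space.*

*Proof.* If $\ln(1/\varepsilon)>n$, take the product itself. Otherwise, apply Theorem 3.2 with $f_i(x)=\frac12\langle x-T_ix,x\rangle$, $h_i=1$, $\eta=1/2$ and $y=0$, which is a $\|x_0\|$-guess. The coefficients in (3.1)–(3.2) depend only on $n$ and $\varepsilon$, and each round raises the degree by at most one. □
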